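\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{\textbf{A Sampling Theorem for Single-Point Zeroth-Order Optimization: Tracking by Regression up to a Sharp Bandwidth Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-point zeroth-order optimization (SZO) is meant for systems that change between any two function evaluations. Its guarantees, however, either assume a fixed objective or leave an error that lasts as long as the objective keeps moving. We give a sharp condition under which regression on past evaluations removes this error. The objective at time $t$ is $F(\cdot,\theta_t)$, where $F$ is smooth and $\theta_t$ is an unmeasured disturbance that is identifiable from the objective. Let $B$ be the sum, over the components of the disturbance, of the fraction of all frequencies that each occupies. If $B<1$, one exact evaluation per round suffices for dynamic regret $T^{o(1)}$ on convex objectives, and for polylogarithmic regret when $F$ is analytic. A single algorithm achieves this without knowing $F$, the frequencies, or the number of components. When these are known, a simpler regression method tracks the optimum with geometrically decaying error. If $B>1$, every algorithm can be forced to have linear regret, already on strongly convex problems in two variables. The threshold does not depend on the dimension, and two-point feedback exactly doubles it.
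\end{abstract}

\section{Introduction}

We study the time-varying black-box optimization problem
\begin{align}\label{eq:problem}
\min_{x\in\X}\ f_t(x):=F(x,\theta_t),\qquad t=1,2,\dots,
\end{align}
where $\X=[-1,1]^d$ is the decision set and $\theta_t\in[-1,1]^r$ is a disturbance, such as a vector of loads or prices. The disturbance is never measured. In round $t$ the algorithm implements one decision $\hat x_t$, pays $f_t(\hat x_t)$, and observes that number only.

This is the setting for which single-point zeroth-order optimization (SZO) was designed \cite{flaxman}. Much of the progress on SZO has come from reusing old evaluations. Residual feedback \cite{zhang} reuses the last one, and the method of \cite{hlf} filters the past. The regression-based method ReSZO of Chen and Ren \cite{chenren} fits a surrogate to a window of past values. Its analysis concerns a fixed objective, for which two consecutive rounds can also simulate a two-point query. Having only one evaluation per round becomes a real restriction when the objective moves.

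\textbf{Motivation}. For moving objectives, the known regret bounds depend on the total variation of the functions or on the path length of their minimizers. Both grow linearly under a single sinusoidal disturbance, however slow, so the bounds allow a permanent tracking error. Yet such motion is predictable, and the past evaluations record it. They record it very indirectly: there is one scalar per round, produced by an unknown nonlinear map, at a point that must stay close to the moving optimum. We ask:

\begin{center}
\emph{When can past evaluations, taken one per round, remove the tracking error\\ on an unknown objective that never stops changing?}
\end{center}

\textbf{Contribution}. We answer this in terms of the \emph{total bandwidth} $B$ of the disturbance, defined in \eqref{eq:B}. For example, $r$ components with frequencies in $[-\pi\beta,\pi\beta]$ have $B=r\beta$.
\begin{itemize}
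\item[1)] (\emph{Algorithms}). We give two regression methods. B-ReSZO fits the whole trajectory of the disturbance within a given surrogate family and extrapolates it by one step. U-ReSZO also learns the family and the frequency bands. Its only input is $d$.
\item[2)] (\emph{Tracking Below the Threshold}). Suppose that $B<1$ and that the disturbance is identifiable (Assumption~\ref{as:F}). Then B-ReSZO has geometrically decaying error and bounded dynamic regret (Theorem~\ref{th:known}). U-ReSZO has dynamic regret $T^{o(1)}$ on smooth convex objectives and polylogarithmic regret on analytic ones. For nonconvex objectives, the same bounds hold for the cumulative stationarity gap (Theorem~\ref{th:universal}).
\item[3)] (\emph{Impossibility Above the Threshold}). For any frequency bands with $B>1$ and any $d\ge2$, linear regret is unavoidable (Theorem~\ref{th:lower}). With $q$ evaluations per round and $d>q$, the threshold is exactly $q$.
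\end{itemize}
These results concern the number of evaluations. Their constants are large and are not optimized, and U-ReSZO is not computationally efficient.

\begin{table}[t]
\centering\small
\caption{Dynamic regret guarantees for convex objectives under a persistent disturbance.}
\begin{tabular}{lllc}
\toprule
Method & Feedback per round & Model supplied & Regret\\
\midrule
Variation budget \cite{liu} & one value & bound on $V_T$ & $\tilde\sO(V_T^{1/3}T^{2/3})$\\
Two-point method \cite{he} & two values & none & $\tilde\sO(\sqrt{T(1+P_T)})$\\
Internal model \cite{bastianello} & gradient & quadratic, known finite spectrum & $\sO(1)$\\
\textbf{B-ReSZO}, $B<1$ & one value & $F$ and the bands & $\sO(1)$\\
\textbf{U-ReSZO}, $B<1$ & one value & none & $T^{o(1)}$\\
\textbf{Any method}, $B>1$ & one value & $F$ and the bands & $\Omega(T)$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.93\textwidth}{\footnotesize *$V_T$ is the function variation and $P_T$ the path length. The first two rows cover arbitrary drifts, but in our setting $V_T$ and $P_T$ are typically $\Theta(T)$. Dependence on $d$ is suppressed.}
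\end{table}

\textbf{Related Work}. Regret under a variation budget goes back to \cite{besbes}. Recent results treat one-point feedback \cite{liu}, two-point feedback \cite{he}, gradient variation \cite{yu}, and one-point nonconvex problems \cite{direct}. Prediction-correction methods \cite{simonetto} use derivatives to reduce the tracking error to a power of the sampling period. Exact tracking is known with gradient feedback and a finite-dimensional internal model of the disturbance \cite{bastianello,bianchin}. It is also known for continuous-time extremum seeking with growing probing frequencies \cite{yilmaz}, which one evaluation per round does not permit. Bounded outputs of finite-dimensional linear models have $B=0$, whereas a band of positive width has infinitely many degrees of freedom.

The threshold is an analogue of Landau's sampling density \cite{landau} and its multichannel form \cite{mimo}. That theory, including sampling with unknown bands \cite{feng} and prediction from past samples \cite{brown}, assumes known linear measurements. Here the measurements are nonlinear, unknown, and tied to the decisions being optimized. The principle that generic measurements identify a system once they outnumber its degrees of freedom appears, for finite-dimensional systems, in \cite{sontag,takens}. Our proofs adapt Landau's trace argument, the logarithmic integral behind Beurling's gap theorem \cite{koosis}, double sampling \cite{kpw}, weighted majority \cite{lw}, and the van Trees inequality \cite{gill}.

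\section{Preliminaries}

Write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, and $\mu$ for the uniform probability measure on $\X$. As in classic SZO, our methods choose a center $x_t\in\X$ and implement a random perturbation of it:
\begin{align}\label{eq:query}
\hat x_t=(1-\delta_t)x_t+\delta_tu_t,\qquad y_t=f_t(\hat x_t).
\end{align}
Here $u_t\sim\mu$ is independent of the past and $\delta_t\in(0,1]$ is the smoothing radius. Given the past, $\hat x_t$ has density at most $\delta_t^{-d}$ with respect to $\mu$. Performance is measured at the implemented points:
\begin{align*}
e_t=f_t(\hat x_t)-\min_{\X}f_t,\qquad \Reg_T=\sum_{t=1}^T\E[e_t].
\end{align*}
The stationarity gap is $\gap_t(x)=\max_{z\in\X}\langle\nabla f_t(x),x-z\rangle$. If $f_t$ is convex, then $e_t\le\gap_t(\hat x_t)$.

Let $\T=\R/2\pi\Z$, and let $|E|$ denote Lebesgue measure on $\T$, normalized so that $|\T|=1$. A bounded sequence $(b_t)_{t\in\Z}$ has \emph{spectrum in} a closed set $E\subset\T$ if $\sum_ta_tb_t=0$ for every $a\in\ell^1(\Z)$ whose transform $\hat a(\omega)=\sum_ta_te^{\ii t\omega}$ vanishes near $E$. Examples are the sequences $\int_Ee^{\ii t\omega}\,d\nu(\omega)$ for finite complex measures $\nu$.

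For closed $E=-E$, let $\cS(E)$ be the set of real sequences with spectrum in $E$ and $\sup_t|b_t|\le1$. This set is convex, symmetric, shift-invariant, and compact under pointwise convergence. Given such sets $E_1,\dots,E_r$, define the admissible disturbances and their total bandwidth by
\begin{align}\label{eq:B}
\A=\cS(E_1)\times\dots\times\cS(E_r),\qquad B=\sum_{j=1}^r|E_j|.
\end{align}

\section{Regression-Based Single-Point Tracking}

We first treat a given surrogate family and then remove all prior knowledge. Ties are broken by fixed measurable rules.

\subsection{Band-Limited Regression (B-ReSZO)}

Suppose that $F$ and $E_1,\dots,E_r$ are given. For instance, $F$ may be the general quadratic in $x$, with $\theta$ its coefficient vector. ReSZO \cite{chenren} fits one coefficient vector to its whole window. We fit an admissible \emph{sequence} to the last $m_t$ evaluations and read off its next term:
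\begin{align}\label{eq:fit}
\theta'\in\arg\min_{\vartheta\in\A}\sum_{s=t-m_t}^{t-1}\big[F(\hat x_s,\vartheta_s)-y_s\big]^2,
\qquad g_t=F(\cdot,\theta'_t).
\end{align}

\begin{algorithm}[ht]
\caption{Band-limited regression-based SZO (B-ReSZO)}
\begin{algorithmic}[1]
\STATE \textbf{Input}: family $F$; spectra $E_1,\dots,E_r$; window sizes $m_t\le t-1$; radii $\delta_t$.
\FOR{$t=1,2,\dots$}
\STATE Compute the surrogate $g_t$ by \eqref{eq:fit} and choose $x_t\in\arg\min_\X g_t$.
\STATE Implement $\hat x_t$ from \eqref{eq:query} and record $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[\emph{Computation}]\label{rem:comp}
After a slight widening of the bands, the search in \eqref{eq:fit} can be restricted to sequences with a fixed period $\sO(m_t)$; see Appendix~\ref{app:upper}. If $F$ is affine in $\theta$, the regression is then a convex quadratic program of size $\sO(m_t)$.
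\end{remark}

\subsection{Regression Without a Model (U-ReSZO)}

A \emph{hypothesis} $h$ consists of:
\begin{itemize}
\item a number of components $r'$ and a window size $m$;
\item symmetric sets $E'_1,\dots,E'_{r'}$, each a finite union of closed arcs with endpoints in $\pi\mathbb{Q}$;
\item a polynomial $P$ on $\R^{d+r'}$, given by rational coefficients in the tensor Chebyshev basis.
\end{itemize}
Fix a prefix-free binary code whose length $|h|$ is within a constant factor of the bit length of these data. Give $h$ the weight $2^{-|h|}$. Let $g^h_t$ be the surrogate produced by \eqref{eq:fit} with $P$, $E'_j$, $m$ in place of $F$, $E_j$, $m_t$. U-ReSZO runs Algorithm~\ref{alg:U} on successive epochs of lengths $T=2,4,8,\dots$.

\begin{algorithm}[ht]
\caption{One epoch of universal regression-based SZO (U-ReSZO)}\label{alg:U}
\begin{algorithmic}[1]
\STATE \textbf{Input}: epoch length $T$. Set $\delta_t=T^{-2}$ and $\bar m=\lceil\log^2T\rceil$.
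\STATE Let $\mathcal H$ contain all hypotheses with $|h|\le T$ and $m\le\bar m$.
\FOR{$t=1$ to $T$}
\IF{$t\le\bar m$ or $\mathcal H=\emptyset$}
\STATE Set $x_t=0$, implement $\hat x_t$ from \eqref{eq:query}, and record $y_t$.
\ELSE
\STATE Let $\Gamma_t(x)$ be the coordinatewise weighted lower median of $\{\nabla g_t^h(x):h\in\mathcal H\}$.
\STATE Choose $x_t\in\X$ with $\langle\Gamma_t(x_t),z-x_t\rangle\ge0$ for all $z\in\X$.
\STATE Implement $\hat x_t$ from \eqref{eq:query} and record $y_t$.
\STATE Remove every $h$ with $|y_t-g_t^h(x_t)-\langle\nabla g^h_t(x_t),\hat x_t-x_t\rangle|>T^{-3}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A weighted lower median of finitely many continuous functions is a minimum of maxima of them. So $\Gamma_t$ is continuous. Brouwer's theorem, applied to $x\mapsto\operatorname{proj}_\X(x-\Gamma_t(x))$, shows that $x_t$ exists.

\section{Theoretical Convergence Analysis}

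We make two assumptions.

\begin{assumption}\label{as:F}
The function $F$ is $C^\infty$ near $\X\times[-1,1]^r$. There are an integer $k\ge1$ and $c_F>0$ such that, for all $x\in\X$ and $\theta,\theta'\in[-1,1]^r$,
\[
\max_{|\alpha|\le k}\big|\partial_x^\alpha F(x,\theta)-\partial_x^\alpha F(x,\theta')\big|\ge c_F\|\theta-\theta'\|^k .
\]
\end{assumption}

\begin{assumption}\label{as:theta}
The disturbance $(\theta_t)$ belongs to $\A$ and is fixed before the first round.
\end{assumption}

Assumption~\ref{as:F} says that different disturbance values give locally different objectives. For smooth $f$, it holds for an offset $f(x)+\theta$ and for prices $f(x)-\theta^\top x$. It holds for a moving target $f(x-\theta)$ if $f$ is also strongly convex. For real-analytic $F$, it holds whenever $\theta\mapsto F(\cdot,\theta)$ is injective (Appendix~\ref{app:analytic}).

The following lemma is the core of the analysis. Below the threshold, \emph{every} admissible sequence that fits the recent evaluations predicts the next objective. This remains true for exponentially small perturbations around adaptively chosen centers.

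\begin{lemma}\label{lem:key}
Suppose that Assumptions~\ref{as:F} and~\ref{as:theta} hold and $B<1$. There are $c\in(0,1]$ and $m_0$, depending only on $F$ and the $E_j$, with the following property. Let $m\ge m_0$. Let $\hat x_{t-m},\dots,\hat x_{t-1}$ be random points of $\X$, each having conditional density at most $e^{cdm}$ with respect to $\mu$ given the earlier ones. Then, with probability at least $1-e^{-cm^2}$, every $\theta'\in\A$ with
\begin{align}\label{eq:fits}
|F(\hat x_s,\theta'_s)-F(\hat x_s,\theta_s)|\le e^{-m},\qquad t-m\le s<t,
\end{align}
satisfies $\|\theta'_t-\theta_t\|\le e^{-cm}$.
\end{lemma}

The proof has three steps. First, a wrong prediction forces $\theta'-\theta$ to be visible on a set $S$ that fills a fixed fraction of some recent window. Second, admissible differences concentrated on $S$ have only about $B|S|$ degrees of freedom, whatever the shape of $S$. Third, so few parameters cannot satisfy $|S|$ randomly perturbed nonlinear equations. All proofs are in Appendix~\ref{app:proofs}.

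\begin{theorem}[Known family]\label{th:known}
Suppose that Assumptions~\ref{as:F} and~\ref{as:theta} hold and $B<1$. There are $c,C>0$, depending only on $F$ and the $E_j$, such that B-ReSZO satisfies the following.
\begin{itemize}
\item[(a)] With $m_t=t-1$ and $\delta_t=e^{-ct}$, we have $\E[e_t]\le Ce^{-ct}$ for all $t$. In particular, $\sup_T\Reg_T<\infty$ and $e_t\to0$ almost surely.
\item[(b)] With $m_t=\min\{m,t-1\}$ and $\delta_t=e^{-cm}$, we have $\E[e_t]\le Ce^{-cm}$ for all $t>m$. This holds even if each $y_t$ has an arbitrary error of size at most $e^{-2m}$.
\end{itemize}
\end{theorem}

By (b), a window of $\sO(\log(1/\varepsilon))$ evaluations gives tracking error $\varepsilon$, and small measurement errors cost only a fixed power of their size. Our main theorem removes the knowledge of the model.

\begin{theorem}[Unknown model]\label{th:universal}
Suppose that Assumptions~\ref{as:F} and~\ref{as:theta} hold and $B<1$. For every $\alpha>0$, U-ReSZO satisfies
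\[
\sum_{t=1}^T\E[\gap_t(\hat x_t)]\le CT^\alpha\qquad\text{for all }T\ge2,
\]
where $C$ depends only on $\alpha$, $F$ and the $E_j$. If $F$ is real-analytic near $\X\times[-1,1]^r$, the bound improves to $C(\log T)^{d+r+2}$. If every $f_t$ is convex, the same bounds hold for $\Reg_T$.
\end{theorem}

Thus learning the nonlinear function $F$ uses up none of the available bandwidth. Next we show that the threshold cannot be raised.

\begin{theorem}[Converse]\label{th:lower}
Let $q\ge1$ and $d\ge q+1$. Let $E_1,\dots,E_r$ be symmetric finite unions of closed arcs with $B>q$. Append to the disturbance one known sinusoid, which leaves $B$ unchanged. There is a polynomial $F$, strongly convex in $x$ and satisfying Assumption~\ref{as:F}, and there are $c,T_0>0$, with the following property. For every $T\ge T_0$ and every randomized algorithm making $q$ exact evaluations per round, some admissible disturbance gives
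\[
\Reg_T\ge cT.
\]
The algorithm may know $F$ and the $E_j$, and may choose the decisions it is charged for after seeing all $qT$ values. If $d\ge r$, the sinusoid is unnecessary and $F=\frac12\|x\|_2^2-\sum_{j\le r}\theta^jx_j$ suffices.
\end{theorem}

\begin{remark}[\emph{Single-Point versus Two-Point Feedback}]\label{rem:q}
With $q$ independent perturbed queries per round, Lemma~\ref{lem:key} and Theorems~\ref{th:known} and~\ref{th:universal} hold for $B<q$, provided that no $E_j$ is all of $\T$. The changes are listed at the end of Appendix~\ref{app:key}. A second simultaneous evaluation therefore exactly doubles the trackable bandwidth.
\end{remark}

\begin{remark}[\emph{The Geometric Rate}]\label{rem:rate}
If the spectrum contains an arc, Theorem~\ref{th:known}(a) is in general optimal up to the value of $c$, even when each $f_t$ is revealed in full after its round. See Appendix~\ref{app:lower}.
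\end{remark}

\section{Conclusion}

One exact evaluation per round can follow an unknown, identifiable, persistently changing objective with vanishing average error when the total bandwidth of the disturbance is below one. Above one, no method can do so in general. Regression on past evaluations attains this limit. We have not settled the boundary case $B=1$, the best constants, or the optimal rates under stochastic noise. A computationally efficient version of U-ReSZO also remains open.

\appendix
\section{Proofs for the Convergence Analysis}\label{app:proofs}

Constants denoted by $C$ may change from line to line. They never depend on the time, the window size, or the particular disturbance.

\subsection{Verification of Assumption~\ref{as:F} for Analytic Families}\label{app:analytic}

Let $F$ be real-analytic near $\X\times[-1,1]^r$, with $\theta\mapsto F(\cdot,\theta)$ injective. On the cube $K=\X\times[-1,1]^{2r}$, put $h_\alpha=\partial^\alpha_xF(x,\theta)-\partial_x^\alpha F(x,\theta')$. By the identity theorem, the common zero set of all the $h_\alpha$ in $K$ is $\{\theta=\theta'\}$.

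The ring of functions analytic near a compact cube is Noetherian \cite{frisch}. So, for some $k$, the function $H=\sum_{|\alpha|\le k}h_\alpha^2$ has the same zero set. The \L ojasiewicz inequality \cite{bm} states that if $H,H'$ are analytic near $K$ and $H'$ vanishes on the zeros of $H$ in $K$, then $|H|\ge c|H'|^N$ on $K$ for some $c,N>0$. Apply it with $H'=\|\theta-\theta'\|_2^2$, and increase $k$ if necessary.

\subsection{Auxiliary Lemmas}

The first lemma shows that a band-limited sequence cannot become large without warning. It is essential that $\kappa$ does not depend on $c$.

\begin{lemma}\label{lem:warning}
Let $E\ne\T$. There is $\kappa>0$ such that for every $c>0$ there is an integer $I$ for which the following holds for all large integers $n$. If $b\in\cS(E)$ and $|b_0|\ge e^{-n}$, then for some $L\in\{8n,8^2n,\dots,8^In\}$,
\[
\#\{s\in\{-L,\dots,-1\}:|b_s|\ge e^{-cL}\}\ge\kappa L .
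\]
\end{lemma}

\begin{proof}
\emph{Step 1: an entire extension.} Choose $\omega_1$ and $0<\sigma<\pi$ with $E-\omega_1\subset(-\sigma,\sigma)$ modulo $2\pi$. Let $\chi\in C_c^\infty(-\sigma,\sigma)$ equal $1$ near $E-\omega_1$, and put
\[
\varphi(z)=\frac1{2\pi}\int\chi(\omega)e^{\ii\omega z}d\omega,\qquad g(z)=\sum_tb_te^{-\ii\omega_1t}\varphi(z-t).
\]
We have $|\varphi(z)|\le Ce^{\sigma|\operatorname{Im}z|}/(1+|z|^2)$, so $g$ is entire. For an integer $s$, the difference $g(s)-b_se^{-\ii\omega_1s}$ equals $\sum_ta_tb_t$ for a sequence with $\hat a(\omega)=e^{\ii s(\omega-\omega_1)}(\chi(\omega-\omega_1)-1)$. It is therefore zero. After dividing $g$ by a constant, for large $n$,
\[
|g(z)|\le e^{\sigma|\operatorname{Im}z|},\qquad |g(s)|\le|b_s|\quad(s\in\Z),\qquad |g(0)|\ge e^{-2n}.
\]

\emph{Step 2: the logarithmic integral.} On the third of the circle $|z|=n$ where $|\operatorname{Im}z|<n/2$, we have $\log|g|\le\pi n/2$. The mean value inequality then gives a point $z_0$ on the rest of the circle with $\log|g(z_0)|\ge-4n$. In the half-plane containing $z_0$, one of the functions $g(z)e^{\pm\ii\sigma z}$ is bounded. Poisson's inequality for that function gives
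\[
-4n\le\pi n-\frac1\pi\int_\R\frac{|\operatorname{Im}z_0|}{|x-z_0|^2}\log\frac1{|g(x)|}\,dx .
\]
The integrand is nonnegative, and $|x-z_0|\le2|x|$ for $|x|\ge n$. Hence
\begin{align}\label{eq:logint}
\int_{|x|\ge n}\frac{\log(1/|g(x)|)}{x^2}\,dx\le8\pi(4+\pi)<200 .
\end{align}

\emph{Step 3: a sparse scale contributes to this integral.} Put $a=(\pi-\sigma)/2$. Choose $\kappa\in(0,1/2)$ with $(e/(2\kappa))^{24\kappa}\le e^{a/2}$. Decreasing $c$ strengthens the conclusion, so assume $c\le a/100$.

Suppose that the set $\Lambda$ counted in the lemma has fewer than $\kappa L$ elements. Put $\ell=\lfloor cL/a\rfloor\le L/100$. For integers $p\in[-7L/8,-L/4]$, let $\Lambda_p=\Lambda\cap[p-\ell,p+\ell]$. Since $\sum_p|\Lambda_p|\le3\ell\kappa L$, at least $L/2$ of these $p$ have $|\Lambda_p|\le24\kappa\ell$. Fix such a $p$ and any $x\in[p+\frac14,p+\frac12]$. We integrate
\[
\Phi(z)=\frac{g(z)Q(z)e^{-a(z-x)^2/\ell}}{(z-x)\sin\pi z},\qquad Q(z)=\prod_{\lambda\in\Lambda_p}\frac{z-\lambda}{x-\lambda},
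\]
around the square with center $p$ and half-side $\ell+\frac12$.

The $i$-th nearest integer to $x$ is at distance at least $i/4$, and $|z-\lambda|\le3\ell$ in the square. With $\nu=|\Lambda_p|$, it follows that throughout the square
\[
|Q|\le(12\ell)^\nu/\nu!\le(e/(2\kappa))^{24\kappa\ell}\le e^{a\ell/2}.
\]
On the boundary, write $y=\operatorname{Im}z$. There $|\sin\pi z|\ge e^{\pi|y|}/4$ and $y^2/\ell\le|y|+1$. Moreover, $|y|\ge\ell$ or $|\operatorname{Re}z-x|\ge\ell$. Thus
\[
|\Phi(z)|\le\frac C\ell\,e^{a\ell/2}\exp\big(-a|y|-a(\operatorname{Re}z-x)^2/\ell\big)\le\frac C\ell\,e^{-a\ell/2}.
\]
The residue at $x$ is $g(x)/\sin\pi x$. The other poles are at integers outside $\Lambda$, where $|g|\le e^{-cL}\le e^{-a\ell}$. Each has residue at most $Ce^{-a\ell/2}$ in modulus. For large $L$, the residue theorem gives $|g(x)|\le C\ell e^{-a\ell/2}\le e^{-cL/4}$.

These points $x$ fill a subset of $[-L,-L/8]$ of measure at least $L/8$. So this interval contributes at least $c/32$ to \eqref{eq:logint}. The intervals for $L=8n,\dots,8^In$ do not overlap. If $I>6400/c$, they cannot all contribute this much.
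\end{proof}

The next lemma counts the degrees of freedom of band-limited sequences concentrated on an arbitrary set of times.

\begin{lemma}\label{lem:dof}
For every closed symmetric $E$ and $\gamma>0$, there is $c>0$ such that the following holds for all large $L$. Let $W$ be a block of $L$ consecutive integers and $U\subset W$. There is a subspace $V_U\subset\R^W$ with
\[
\dim V_U\le|E|\,|U|+\gamma L
\]
and the following property. If $\epsilon\ge e^{-cL}$, $b\in\cS(E)$, and $|b_s|\le\epsilon$ on $W\setminus U$, then $b|_W$ is within $L\epsilon$ of $V_U$ in the maximum norm.
\end{lemma}

\begin{proof}
Take $W=\{1,\dots,L\}$. Fix a small $\rho>0$, and let $E^\rho$ be the closed $\rho$-neighborhood of $E$. Put $\ell=\lceil\rho L\rceil$ and $N=L+4\ell$.

Let $w$ be the convolution of the indicator of $\{1-\ell,\dots,L+\ell\}$ with the weights $4^{-\ell}\binom{2\ell}{\ell+s}$, $|s|\le\ell$. Then $0\le w\le1$, $w=1$ on $W$, and $w$ is supported on $N$ consecutive integers. The weights have transform $\cos^{2\ell}(\omega/2)$. Hence $|\hat w|+|\hat w'|\le CN^2\cos^{2\ell-1}(\rho/2)$ at distance at least $\rho$ from $0$.

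Let $\chi$ be smooth, equal to $1$ near $E$, and supported in $E^\rho$. For finitely supported $a$, the part $(1-\chi)\hat a$ contributes nothing to $\sum a_tb_t$. The Fourier coefficients of $\chi\hat a$ have $\ell^1$ norm at most $C\|\chi\hat a\|_{C^1}$. Taking $a_t=w_te^{-\ii t\omega}$, we obtain $c>0$ such that, for large $L$,
\[
\Big|\sum_tw_tb_te^{-\ii t\omega}\Big|\le e^{-cL}\qquad\text{for all }\omega\notin E^{2\rho}.
\]
Regard $v=wb$ as a vector indexed by $\Z/N\Z$. Let $\Pi$ be the orthogonal projection onto the frequencies $2\pi l/N$ that lie in $E^{2\rho}$. It is real, and for large $N$ all its diagonal entries are at most $|E^{3\rho}|$. By Parseval's identity,
\begin{align}\label{eq:proj}
\|v-\Pi v\|_2\le e^{-cL}.
\end{align}

Let $D$ be the projection that deletes the coordinates in $W\setminus U$, and put $H=\Pi D\Pi$. Then $0\preceq H\preceq I$ and
\[
\operatorname{tr}H\le|E^{3\rho}|(|U|+4\ell),\qquad
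\|v-Hv\|_2\le2\|v-\Pi v\|_2+\|v-Dv\|_2\le(2+\sqrt L)\epsilon .
\]
Let $V$ be spanned by the eigenvectors of $H$ with eigenvalue at least $1-\rho$. The Euclidean distance from $v$ to $V$ is at most $(2+\sqrt L)\epsilon/\rho\le L\epsilon$ for large $L$. Also $\dim V\le\operatorname{tr}H/(1-\rho)$. Since $|E^{3\rho}|\to|E|$ as $\rho\to0$, this is at most $|E||U|+\gamma L$ for small $\rho$. Restrict $V$ to $W$.
\end{proof}

Next, two distinct objectives rarely take nearly the same value.

\begin{lemma}\label{lem:sublevel}
Under Assumption~\ref{as:F}, let $A_0=(2k+1)(k+1)$. For all small $\eta>0$ and all $\theta,\theta'\in[-1,1]^r$ with $\|\theta-\theta'\|\ge\eta$,
\[
\mu\{x:|F(x,\theta)-F(x,\theta')|\le\eta^{A_0}\}\le\eta .
\]
\end{lemma}

\begin{proof}
Partition $\X$ into congruent cubes of side $\rho\in[\eta^{2k+1}/2,\eta^{2k+1}]$. On each cube, $h=F(\cdot,\theta)-F(\cdot,\theta')$ is within $C\rho^{k+1}$ of its Taylor polynomial $Q$ of degree $k$ at the center. By Assumption~\ref{as:F} and equivalence of norms on polynomials, $\sup|Q|\ge\eta^k\rho^k/C$ on the cube. Where $|h|\le\eta^{A_0}$, we thus have $|Q|\le C\rho^{k+1}\le C\eta^{k+1}\sup|Q|$.

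The Remez inequality \cite{bg} states that $\{|Q|\le\tau\sup|Q|\}$ fills at most a fraction $4d\tau^{1/k}$ of the cube. Here that fraction is at most $C\eta^{1+1/k}\le\eta$.
\end{proof}

A union bound over a net of parameters would lose the exponent $A_0$ and miss the threshold. The following lemma avoids this loss.

\begin{lemma}\label{lem:over}
Let $0\le n\le N$, and let $P_1,\dots,P_N$ be real polynomials in $(x,a)\in\R^d\times\R^n$ of degree at most $p$ in $a$, where $p\ge1$. Put $Z_i(a)=\{x\in\X:P_i(x,a)>0\}$. For an integer $G\ge2$, let $\mathcal B$ be the union of the sets $Z_1(a)\times\dots\times Z_N(a)$ over all $a$ with $\max_i\mu(Z_i(a))\le1/G$. Then
\[
\mu^{\otimes N}(\mathcal B)\le(400p)^NG^{\,n-N}.
\]
\end{lemma}

\begin{proof}
The set $\mathcal B$ is relatively open, and the case $n=0$ is immediate. Draw independent $X_{i,l}\sim\mu$ for $i\le N$ and $l\le G$. Call $(i,l)$ a \emph{hit} of $a$ if $X_{i,l}\in Z_i(a)$. Let $\mathcal E$ be the event that some $a$ has at most $3N$ hits, including $(i,1)$ for every $i$.

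If the first column lies in $\mathcal B$, fix a witness $a$. Its expected number of further hits is at most $N$. By Markov's inequality, $\Pr(\mathcal E)\ge\frac12\mu^{\otimes N}(\mathcal B)$.

By symmetry, $\Pr(\mathcal E)$ is unchanged if $(i,1)$ is replaced by $(i,l_i)$, with independent uniform indices $l_i$. Condition on the array. Warren's theorem \cite{warren}, in the form given in \cite{gj}, states that $M\ge n$ polynomials of degree at most $p$ in $n$ variables have at most $(8epM/n)^n$ sign patterns in $\{-,0,+\}^M$. Apply it with $M=NG$.

Consider a pattern with $k_i$ hits in row $i$ and $\sum k_i\le3N$. It contains all the $(i,l_i)$ with probability $\prod_i(k_i/G)\le(3/G)^N$. Therefore $\mu^{\otimes N}(\mathcal B)\le2(8epNG/n)^n(3/G)^N$. The claim follows from $(N/n)^n\le e^N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Shift time so that $t=0$. We choose the constants in the following order.
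\begin{itemize}
\item Let $\kappa$ be valid in Lemma~\ref{lem:warning} for every $E_j$. Put $\gamma=(1-B)\kappa/(r+2)$ and $J=\lceil1/\gamma\rceil$.
\item Let $c_1\le1$ be valid in Lemma~\ref{lem:dof} for this $\gamma$ and every $E_j$.
\item Put $A=3A_0$ and $c_2=c_1A^{-J}$.
\item Let $I$ be valid in Lemma~\ref{lem:warning} for $c_2$ and every $E_j$. Put $n=\lfloor8^{-I}m\rfloor$.
\end{itemize}
Throughout, $m$ is large. Extend $F$ from $\X\times[-1,1]^r$ to a smooth compactly supported function. Polynomial approximation of a smooth function on a box converges faster than any power of the degree. So for each small $\epsilon$ we can fix a polynomial $P_\epsilon$, of degree at most $\epsilon^{-\gamma/(2A)}$, that is within $\epsilon$ of $F$ on $\X\times[-2,2]^r$.

Suppose that $\theta'\in\A$ satisfies \eqref{eq:fits} and that $v=(\theta'-\theta)/2\in\A$ has $\|v_0\|\ge e^{-n}$. We show that the query points then lie in one of a few fixed sets of very small measure.

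\emph{Step 1: a window and a level.} Apply Lemma~\ref{lem:warning} to a component of $v$ that attains $\|v_0\|$. It gives a scale $L\le m$. Put $W=\{-L,\dots,-1\}$. For $0\le i\le J$, let
\[
\eta_i=\exp(-c_2A^iL),\qquad S_i=\{s\in W:\|v_s\|\ge\eta_i\}.
\]
These sets increase with $i$, and $|S_0|\ge\kappa L$. Some $i<J$ has $|S_{i+1}|\le|S_i|+\gamma L$. For this $i$, write
\[
S=S_i,\qquad U=S_{i+1},\qquad\eta=\eta_i,\qquad\epsilon=\eta_{i+1}=\eta^A .
\]
Note that $e^{-m}\le e^{-c_1L}\le\epsilon\le\eta\le e^{-c_2L}$.

\emph{Step 2: fewer parameters than equations.} Apply Lemma~\ref{lem:dof} to each component of $v$, and let $V$ be the product of the $r$ subspaces. It depends only on $L$ and $U$. Some $a\in V$ has $\|a_s-v_s\|\le L\epsilon$ for all $s\in W$. Since $(1-B)|S|\ge(r+2)\gamma L$,
\begin{align}\label{eq:dim}
\dim V\le B|U|+r\gamma L\le B|S|+(r+1)\gamma L\le|S|-\gamma L .
\end{align}

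\emph{Step 3: a small exceptional set.} For $s\in S$ and $a'\in V$, define
\[
Z_s(a')=\big\{x\in\X:\big(P_\epsilon(x,\theta_s+2a'_s)-P_\epsilon(x,\theta_s)\big)^2<\epsilon\big\}.
\]
At $a'=a$, the difference being squared is within $CL\epsilon\le\sqrt\epsilon/2$ of $h_s(x)=F(x,\theta'_s)-F(x,\theta_s)$. By \eqref{eq:fits}, $\hat x_s\in Z_s(a)$. On $Z_s(a)$ we have $|h_s|\le2\sqrt\epsilon\le\eta^{A_0}$, so Lemma~\ref{lem:sublevel} gives $\mu(Z_s(a))\le\eta$.

Hence $(\hat x_s)_{s\in S}$ lies in the set $\mathcal B$ of Lemma~\ref{lem:over}, with $G=\lfloor1/\eta\rfloor$ and $p\le2\eta^{-\gamma/2}$. This set depends only on $(L,i,S,U)$ and the fixed sequence $\theta$. By \eqref{eq:dim}, its measure is at most
\[
(800\eta^{-\gamma/2})^L(2\eta)^{\gamma L}\le1600^L\exp(-\gamma c_2L^2/2).
\]

\emph{Step 4: the union bound.} For each fixed $S$, the joint density of $(\hat x_s)_{s\in S}$ is at most $e^{cdmL}$. We have $m\le8^IL$. Choose $c$ with $cd\,8^I\le\gamma c_2/4$. Each exceptional set then has probability at most $1600^L\exp(-\gamma c_2L^2/4)$.

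There are $I$ scales $L$, and at most $J3^L$ choices of $(i,S,U)$ for each. After decreasing $c$, the total probability is at most $e^{-cm^2}$ for large $m$. Outside these events, every $\theta'$ satisfying \eqref{eq:fits} has $\|\theta'_0-\theta_0\|<2e^{-n}\le e^{-cm}$.
\end{proof}

For Remark~\ref{rem:q}, take $\gamma=(q-B)\kappa/(r+q+1)$ and polynomials of degree at most $\epsilon^{-\gamma/(2qA)}$. Then \eqref{eq:dim} becomes $\dim V\le q|S|-\gamma L$. Apply Lemma~\ref{lem:over} to the $q|S|$ query points and divide $c$ by $q$. The regressions use all $q$ values of each round, and the proofs below change only in their constants.

\subsection{Proofs of Theorems~\ref{th:known} and~\ref{th:universal}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{th:known}]
Take $c$ from Lemma~\ref{lem:key} and write $m=m_t$. Small $m$ is covered by enlarging $C$. In both parts, every radius in the window is at least $e^{-cm}$, so the density condition holds.

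The true disturbance is feasible in \eqref{eq:fit}, with residuals at most $e^{-2m}$. The fitted sequence therefore satisfies
\[
|F(\hat x_s,\theta'_s)-f_s(\hat x_s)|\le(\sqrt m+1)e^{-2m}\le e^{-m}
\]
throughout the window. With probability at least $1-e^{-cm^2}$, Lemma~\ref{lem:key} gives $\sup_\X|g_t-f_t|\le Ce^{-cm}$. Since $x_t$ minimizes $g_t$ and $\|\hat x_t-x_t\|\le2\delta_t$, we then have $e_t\le Ce^{-cm}$. Otherwise $e_t\le C$. Taking expectations proves both bounds. In (a), summability of $\E[e_t]$ gives the remaining claims.
\end{proof}

For Remark~\ref{rem:comp}, replace $E_j$ by $E_j^{2\rho}$, keeping the total bandwidth below one. The periodic extension of $\Pi v$ in \eqref{eq:proj} has spectrum in $E_j^{2\rho}$. After division by $1+e^{-cL}$, it is admissible and within $2e^{-cL}$ of the true component on $W$. Take $L$ to be a large multiple of $m$. Then some periodic admissible sequence has residuals at most $2e^{-2m}$, which is enough for the proof above.

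\begin{proof}[Proof of Theorem~\ref{th:universal}]
Consider one epoch of length $T$. We may assume that $T$ is large, since the short epochs cost a constant in total.

\emph{Step 1: a short hypothesis survives.} Cover each $E_j$ by a symmetric finite union $E'_j$ of rational arcs, with $\sum_j|E_j'|<1$. Let $c$ be the constant of Lemma~\ref{lem:key} for $F$ and the $E'_j$. Put $m=\lceil5c^{-1}\log T\rceil\le\bar m$.

Choose $P$ within $e^{-2m}=T^{-\sO(1)}$ of $F$ in $C^1(\X\times[-1,1]^r)$ by truncating the Chebyshev series of $F$ and rounding each coefficient to $\sO(\log T)$ bits. The coefficients decay faster than any power, so degree $T^{o(1)}$ suffices. For analytic $F$ they decay geometrically, so degree $\sO(\log T)$ suffices. The resulting hypothesis $h^*$ has
\[
|h^*|=T^{o(1)},\qquad\text{or}\qquad|h^*|=\sO\big((\log T)^{d+r+1}\big)\ \text{ for analytic }F.
\]
In particular, $h^*$ belongs to the initial set $\mathcal H$.

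The true disturbance has residuals at most $e^{-2m}$ in the regression of $h^*$. As in the previous proof, the fitted sequence satisfies \eqref{eq:fits}. Also $\delta_t^{-d}=T^{2d}\le e^{cdm}$. By Lemma~\ref{lem:key}, with probability at least $1-Te^{-cm^2}\ge1-1/T$,
\[
\|g_t^{h^*}-f_t\|_{C^1(\X)}\le CT^{-5}\qquad\text{for all }\bar m<t\le T .
\]
Taylor's theorem gives
\begin{align}\label{eq:taylor}
|y_t-f_t(x_t)-\langle\nabla f_t(x_t),\hat x_t-x_t\rangle|\le CT^{-4}\le\tfrac12T^{-3}.
\end{align}
So, on this event, $h^*$ is never removed.

\emph{Step 2: few rounds have a wrong median.} Call a round $t>\bar m$ \emph{bad} if $\mathcal H\ne\emptyset$ and $\|\Gamma_t(x_t)-\nabla f_t(x_t)\|>3/T$. This is determined before $u_t$ is drawn. In a bad round, there is a coordinate $i$ for which hypotheses carrying at least half of the current weight satisfy $|\partial_ig_t^h(x_t)-\partial_if_t(x_t)|>3/T$.

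By \eqref{eq:taylor}, such a hypothesis survives only if a certain affine function of $u_t$ has modulus at most $\frac32T^{-3}$. The $i$-th slope of that function exceeds $3T^{-3}$ in modulus, and the $i$-th coordinate of $u_t$ is uniform on $[-1,1]$. So the hypothesis survives with probability at most $1/2$.

Let $w_t$ be the total weight of $\mathcal H$ at the start of round $t$. Kraft's inequality gives $w_t\le1$. In a bad round, the conditional expectation of $(w_t-w_{t+1})/w_t$ is at least $1/4$. On every sample path,
\[
\sum_{t:\,w_t\ge2^{-|h^*|}}\frac{w_t-w_{t+1}}{w_t}\le1+|h^*|\log2 ,
\]
because the last term is at most $1$ and each other term is at most $\log(w_t/w_{t+1})$. The expected number of bad rounds that begin with $h^*\in\mathcal H$ is thus at most $4(1+|h^*|)$.

\emph{Step 3: summation.} If $t>\bar m$, $\mathcal H\neq\emptyset$, and the round is not bad, the choice of $x_t$ gives $\gap_t(x_t)\le6d/T$. The gap is uniformly Lipschitz, so $\gap_t(\hat x_t)\le C/T$. In every round, $\gap_t(\hat x_t)\le C$. The expected cost of the epoch is therefore at most $C(1+\bar m+|h^*|)$. Summing over the $\sO(\log T)$ epochs that meet $\{1,\dots,T\}$ proves the theorem.
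\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}
\emph{Step 1: freely prescribed values.} Since $B>q$, for a large integer $N$ we can choose $0\le n_j\le N$ with $\sum_jn_j=qN+1$ and the following property. For every $\omega$, at least $n_j$ of the points $\omega_l=\omega+2\pi l/N$, $0\le l<N$, lie in the interior of $E_j$. Cut $\{0,\dots,qN\}$ into consecutive blocks $I_j$ of lengths $n_j$, and put $\Lambda_j=I_j+N\Z$.

Fix $j$ with $n_j>0$. Let $w\ge0$ be smooth and positive exactly on the interior of $E_j$. Define
\[
M(\omega)_{ab}=\frac1N\sum_{l=0}^{N-1}w(\omega_l)e^{\ii(a-b)\omega_l},\qquad a,b\in I_j .
\]
This matrix is smooth and $2\pi/N$-periodic. It is positive definite, because a nonzero polynomial with $n_j$ consecutive exponents has fewer than $n_j$ roots on the unit circle. For $a\in I_j$, put
\[
\psi_a(t)=\operatorname{Re}\frac1{2\pi}\int_\T w(\omega)\sum_{b\in I_j}e^{\ii(t-b)\omega}\big(M(\omega)^{-1}\big)_{ba}\,d\omega .
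\]
The sequence $\psi_a$ is summable and has spectrum in $E_j$. Averaging the integrand over shifts by $2\pi/N$ shows that, for $a'\in I_j$ and $l\in\Z$, the value $\psi_a(a'+Nl)$ is $1$ if $(a',l)=(a,0)$ and $0$ otherwise.

Summing translates of the $\psi_a$ by multiples of $N$, we obtain $\sigma\in(0,1]$ with the following property. Any real data on $\Lambda_j$ bounded by $\sigma$ extend, linearly in the data, to a member of $\cS(E_j)$.

\emph{Step 2: the instance.} Each time $t$ lies in at most $q+1\le d$ of the sets $\Lambda_j$. Let $W_t$ be an $N$-periodic $d\times r$ matrix that copies these components into distinct coordinates and is otherwise zero. The sinusoid $\theta^0_t=\cos(2\pi t/N+1)$ takes $N$ distinct values in a period. So there is a matrix polynomial $W(\cdot)$ with $W(\theta^0_t)=W_t$. Define
\[
F(x,\theta^0,\theta)=\tfrac12\|x\|_2^2-x^\top W(\theta^0)\theta+\varepsilon\sum_{j=0}^r\theta^jx_1^{\,j+2}.
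\]
For small $\varepsilon>0$, this function is strongly convex on $\X$. Its coefficients determine $(\theta^0,\theta)$, so Assumption~\ref{as:F} holds by Appendix~\ref{app:analytic}. Since $W_t\theta_t\in\X$,
\begin{align}\label{eq:loss}
f_t(x)-\min_\X f_t\ge\tfrac12\|x-W_t\theta_t\|_2^2-2(r+1)\varepsilon .
\end{align}

Let $T$ be large. Prescribe $\theta_t^j=\sigma\xi_{j,t}$ for $t\in\Lambda_j\cap[1,T]$ and zero on the rest of $\Lambda_j$, and extend by Step~1. The vector $\xi$ has $n=(q+1/N)T+\sO(1)$ entries. Draw it from the density $\rho(\xi)=\prod_i\cos^2(\pi\xi_i/2)$ on $[-1,1]^n$. This density is $C^1$ on $\R^n$, and $\E\|\nabla\log\rho\|_2^2=\pi^2n$.

Each $\sigma\xi_{j,t}$ is a separate coordinate of $W_t\theta_t$. Dividing the corresponding coordinates of the decisions by $\sigma$ gives an estimator $\hat\xi$. By \eqref{eq:loss}, the regret averaged over $\xi$ is at least
\begin{align}\label{eq:bayes}
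\tfrac12\sigma^2\,\E\|\hat\xi-\xi\|_2^2-2(r+1)\varepsilon T .
\end{align}

\emph{Step 3: the estimation error.} Fix the algorithm's random seed. Each evaluation is an affine function of $\xi$ whose coefficients are determined by the earlier answers. By induction and Fubini's theorem, the law of $\xi$ given all answers has density proportional to $\rho$ on an affine subspace $K$ with $\dim K\ge n-qT$.

Let $\Pi_K$ project onto the directions of $K$. The estimator $\hat\xi$ is determined by the answers, so integration by parts on $K$ gives
\[
\E\big[\langle\hat\xi-\xi,\Pi_K\nabla\log\rho(\xi)\rangle\,\big|\,\text{answers}\big]=\dim K .
\]
Taking expectations and applying the Cauchy--Schwarz inequality,
\[
\E\|\hat\xi-\xi\|_2^2\ge\frac{(n-qT)^2}{\pi^2n}\ge c'T .
\]
The constant $c'>0$ depends only on $q$ and $N$. For small $\varepsilon$, \eqref{eq:bayes} is therefore at least $\sigma^2c'T/4$. Some fixed $\xi$ attains this average.

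If $d\ge r$, use $F=\frac12\|x\|_2^2-\sum_j\theta^jx_j$. Then \eqref{eq:bayes} holds with $\varepsilon=0$, and Step~3 is unchanged.
\end{proof}

For Remark~\ref{rem:rate}, let $d=r=1$ and $F=x^2/2-\theta x$. Given $t\ge2$, take $t$ equally spaced frequencies $\omega_l$ spanning a fixed short arc of $E_1$, and put $z_l=e^{\ii\omega_l}$. The divided difference
\[
b_s=\sum_{l=1}^{t}\frac{z_l^{\,s-1}}{\prod_{i\ne l}(z_l-z_i)}
\]
is $0$ for $1\le s<t$ and $1$ for $s=t$. Since $|z_l-z_i|\ge|l-i|/(Ct)$, it is bounded on $\Z$ by $C_1^t$ for some constant $C_1$. The two admissible disturbances $\pm C_1^{-t}\operatorname{Re}b$ give the same objectives before time $t$. Under one of them, $\E[e_t]\ge C_1^{-2t}/2$.

\end{document}
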